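\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{\underline{Corollary}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{The Many-Device Capacity of Relay-Assisted\\ Over-the-Air Model Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{federated learning} (FL), \emph{over-the-air computation} lets an access point (AP) aggregate the updates of $K$ devices at a rate that is essentially independent of $K$. Relays have been proposed to raise this rate, in the expectation that the relays and the AP all profit from overhearing the same transmission. In this paper, we prove that these two benefits cannot be had together. We consider static channels with continuously distributed fading, $N$ relays, direct links, and a separate second hop. For all sufficiently large $K$, we determine the aggregation capacity to within a constant that is independent of $K$ and of the signal-to-noise ratios. It is the rate of time sharing, in which the devices align their signals at only one receiver in each slot. The converse holds for arbitrary codes of arbitrary length. Consequently, the worst-case gap to the cut-set bound is $\Theta(\log K)$, even with one relay. At high signal-to-noise ratio, the worst-case fraction of that bound available to a large population is exactly $1-(N/(N+1))^{N+1}$, which tends to $1-1/e$. We also determine the many-device capacity, within a constant, for a single in-band half-duplex relay whose link to the AP is not too weak. There, the AP may discard all that it receives in the first phase.
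\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a shared model on data held by mobile devices requires a server to collect the sum of their local updates in every round of federated learning (FL) \cite{mcmahan}. Over-the-air computation lets the wireless channel form this sum \cite{nazer07,zhu}. Its main attraction is scalability. Once the devices have inverted their channels, the access point (AP) can decode the sum of any number of messages at almost the rate of one point-to-point link \cite{nazer11}. Its main weakness is that this link is the weakest one in the system.

Relays are a natural remedy. The authors in \cite{wang} routed the aggregation through amplify-and-forward relays. Lin, Liu, and Zhang \cite{lin} observed that such a design wastes the direct links, and proposed a cooperative protocol in which the AP also listens in the first phase and the devices also transmit in the second. They optimized its scalar coefficients and gave conditions under which it outperforms direct aggregation. This leads to a more basic question. \emph{If any coding scheme is allowed, how much of the cooperative gain of a relay network is available to a large population of devices?}

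Existing results suggest that all of it is. For one device, the cut-set bound is achievable within a constant \cite{adt}. In linear deterministic networks, computing a sum is dual to multicasting, so the cut-set bound is achievable for any number of devices \cite{zhan}. Refs.~\cite{zhan,jeon} obtained approximation results for Gaussian networks that have superposition but no broadcast. With broadcast, channel inversion aligns the devices at one receiver and misaligns them at the others, but such an obstacle need not be fundamental. Niesen and Whiting \cite{niesen} showed that a similar limitation of lattice compute-and-forward disappears under a more elaborate alignment scheme when the number of transmitters is fixed. Losses in degrees of freedom are known when \emph{two destinations} must each recover the sum \cite{suh,dong}, but relays are not required to recover anything. For a single source and a single relay, the cut-set bound is known to be loose \cite{wu}, though only by a bounded amount.

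In this paper, we show that the answer changes when the devices are numerous. Our contributions are as follows.
\begin{itemize}
\item We determine, within a constant, the many-device aggregation capacity with $N$ relays, direct links, and a separate second hop. No code improves on time sharing among the receivers by more than this constant. Hence the cut-set bound can have the wrong pre-log factor, and its worst-case gap is $\Theta(\log K)$ for $K$ devices.
\item We develop a converse method for this purpose. It dominates an arbitrary block code by a linear model, in which all receivers \emph{together} resolve at most one signal dimension per slot.
\item We treat the two-phase protocol of \cite{lin} with one half-duplex relay. Provided that the relay--AP link is not too weak, second-phase transmission by the devices raises the pre-log factor of the relay-only design, whereas first-phase reception at the AP adds only a bounded number of bits.
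\end{itemize}

Section II presents the model and two benchmarks. Section III characterizes the capacity with multiple relays, and Section IV analyzes the half-duplex relay. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

\emph{Notations}: Logarithms are to base two. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_i(\mb A)$ for the $i$-th largest singular value (zero if there is none), $\mb e_n$ for a standard basis vector, and $\otimes$ for the Kronecker product. A contraction is a linear map of norm at most one. We put $\ell(\mb A)\triangleq\frac12\log\det(\mb I+\mb A^T\mb A)$ and $\mmse(\mb u|Y)\triangleq\E\|\mb u-\E[\mb u|Y]\|^2$. Unless stated otherwise, $\mb z$ is a fresh real standard Gaussian vector of the appropriate dimension. The constants in $O(\cdot)$ depend only on $N$ and on the constant $c_0$ below.

\section{System Model and Problem Formulation}
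\subsection{System Model}
There are $K$ single-antenna devices and $N+1$ receivers. Receivers $1,\dots,N$ are the relays, and receiver $N+1$ is the AP. Over $T$ slots, receiver $n$ observes
\begin{equation}\label{hop1}
\mb y_n=\sum_{k=1}^K g_{k,n}\mb x_k+\mb z_n\in\mathbb C^T,\qquad g_{k,n}=\sqrt{G_n}\,\xi_{k,n},
\end{equation}
where $\E\|\mb x_k\|^2\le T$ and the noises are independent $\mathcal{CN}(\mb 0,\mb I)$. The nominal signal-to-noise ratios (SNRs) satisfy $G_1\ge\dots\ge G_{N+1}\ge2$. Let $\alpha_n\triangleq\log G_n$, $G\triangleq G_1$, and $\alpha\triangleq\alpha_1$.

The fading vectors $\bm\xi_k\in\mathbb C^{N+1}$ are independent and identically distributed (i.i.d.). They are drawn once, remain fixed, and are known to all nodes before the code is designed. We assume that, for some $c_0\in(0,1]$, every $|\xi_{k,n}|$ is at least $c_0$, and that $\bm\xi_k$ has density at least $c_0$ on $\{\bm\xi:|\xi_n-1|\le c_0,\ \forall n\}$. Rayleigh fading with the deep fades removed is an example. The first condition is needed only for achievability. It also ensures that the loss found below is not caused by deep fades.

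The relays reach the AP in $T$ further slots, or in a separate band. In each of these slots the AP receives $\sum_{n\le N}\mb f_nx'_n+\mb z'$. The relay inputs $x'_n$ have average power at most one, the noise is $\mathcal{CN}(\mb 0,\mb I)$, and the complex vectors $\mb f_n$ are arbitrary. This covers both a single-antenna AP and orthogonal links. Define
\[
\beta(\mathcal A)\triangleq\log\det\Big(\mb I+\sum_{n\in\mathcal A}\mb f_n\mb f_n^H\Big),\qquad \beta_j\triangleq\beta(\{1,\dots,j\}),\qquad\beta_0\triangleq0 .
\]
The function $\beta$ is submodular, and independent relay messages can be delivered at any rates with $\sum_{n\in\mathcal A}r_n\le\beta(\mathcal A)$ for all $\mathcal A$ \cite{tse}.

We first model the updates as digital data, as in secure aggregation \cite{bonawitz}. Real-valued updates are treated in Corollary~\ref{cor:mse}. The messages $w_k$ are independent and uniform on a finite abelian group $\mathcal W$ of the designer's choice. Each device maps its message to $\mb x_k$, and each relay maps its whole observation to its second-hop input. These maps are arbitrary and may use private randomness. The AP estimates $\sum_kw_k$. The rate is $R=\frac1T\log|\mathcal W|$, and the \emph{aggregation capacity} $C_K$ is the supremum of the rates attainable with vanishing error probability. Note that $T\to\infty$ for each fixed $K$.

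\subsection{Preliminaries on Aggregation at a Single Receiver}
Our schemes use the following scalar form of compute-and-forward \cite{nazer11} with modulo precoding \cite{philosof}.
\begin{lemma}\label{lem:link}
Let a receiver observe $\sum_k(\mb x_k+\mb i_k)+\mb n\in\mathbb R^t$. Device $k$ knows $\mb i_k$ and may choose any $\mb x_k\in[-A,A]^t$. The noise $\mb n$ is independent of the messages and has i.i.d.\ entries with second moment at most $\sigma^2$. Then, for every prime $p\ge A/\sigma$ and every $K$, sums of vectors over $\mathbb F_p$ can be computed at $\log(A/\sigma)-O(1)$ bits per sample as $t\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\mb E$ generate a linear code over $\mathbb F_p$. Device $k$ sends $\frac{2A}p\mb E\mb w_k+\mb d_k-\mb i_k$ reduced modulo $2A$, where $\mb d_k$ is a shared uniform dither. The receiver removes the dithers, reduces modulo $2A$, and rounds. It obtains $\mb E\sum_k\mb w_k$ plus i.i.d.\ noise over $\mathbb F_p$ of entropy at most $\log(p\sigma/A)+O(1)$. Linear codes achieve $\log p$ minus the noise entropy \cite{gallager}. The dithers make the $\mb x_k$ independent and uniform, whatever the values of $\mb w_k$ and $\mb i_k$. Since the amplitude constraint always holds, the dithers can finally be fixed.
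\end{IEEEproof}
Thus, by inverting their channels to receiver $n$, the devices can deliver a sum to it at $\alpha_n-O(1)$ bits per slot.

\subsection{Problem Formulation}
We compare $C_K$ with two benchmarks. The first is the \emph{time-sharing rate}
\begin{equation}\label{Rstar}
R^*\triangleq\max\Big\{\sum_{n=1}^{N+1}r_n:\ r_n\ge0,\quad\sum_{n=1}^{N+1}\frac{r_n}{\alpha_n}\le1,\quad\sum_{n\in\mathcal A}r_n\le\beta(\mathcal A),\ \forall\mathcal A\subseteq\{1,\dots,N\}\Big\}.
\end{equation}
Here the devices split their messages and spend a fraction $r_n/\alpha_n$ of the slots on receiver $n$. The relays forward the sums that they decode. Lemma~\ref{lem:link} gives
\begin{equation}\label{ach}
C_K\ge R^*-O(1)\quad\text{for every }K.
\end{equation}
This scheme discards every overheard signal. The second benchmark, which gives full credit for overhearing, is
\[
\bar C\triangleq\min_{1\le j\le N+1}(\beta_{j-1}+\alpha_j).
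\]
Up to $O(1)$, this is the cut-set bound of a device with bounded fading, and no cut of the network has a smaller value. For a small population it is nearly achievable.
\begin{proposition}\label{prop:layer}
$C_K\ge\bar C-O\big(\log(2+\sum_k\|\bm\xi_k\|^2)\big)$.
\end{proposition}
\begin{IEEEproof}
Choose $r_1,\dots,r_{N+1}$ with sum $\bar C$ such that $\sum_{n\le j}r_n=\min\{\beta_j,\bar C\}$ for $j\le N$. Since $r_j\le\beta_j-\beta_{j-1}$, the second hop supports these rates by submodularity. Put $s_j=\sum_{n\ge j}r_n$, so that $s_j\le\alpha_j$.

Each device superposes $N+1$ layers, encoded in the order $j=N+1,\dots,1$. Layer $j$ uses Lemma~\ref{lem:link} on its real and imaginary parts, with amplitude $c_02^{-s_{j+1}/2}/(2N+2)$, and is then divided by $\xi_{k,j}$. This meets the power constraint. At receiver $j$, the layers $n>j$ are known interference. The dithered layers $n<j$ are independent noise. Together with the channel noise they have power $O\big(G_j2^{-s_j}(1+\sum_k\|\bm\xi_k\|^2)\big)$, because $G_j2^{-s_j}\ge1$. The useful power is of order $G_j2^{-s_{j+1}}$. Hence layer $j$ carries $r_j$ bits per slot, less the stated loss.
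\end{IEEEproof}
This guarantee becomes void as $K$ grows. We ask whether some other code keeps the advantage of $\bar C$ over $R^*$.

\section{Many-Device Capacity With Multiple Relays}
\subsection{Optimizing the Time Sharing}
Problem \eqref{Rstar} is solved by the usual greedy rule for polymatroids.
\begin{proposition}\label{prop:lp}
Let $q\le N+1$ be the largest index with $\sum_{n<q}(\beta_n-\beta_{n-1})/\alpha_n\le1$. Then
\begin{equation}\label{lp}
R^*=\alpha_q+\sum_{n<q}(\beta_n-\beta_{n-1})\Big(1-\frac{\alpha_q}{\alpha_n}\Big)
=\max_{\tau_n\ge0,\ \sum_n\tau_n\le1}\ \min_{j}\Big(\beta_{j-1}+\sum_{n\ge j}\tau_n\alpha_n\Big).
\end{equation}
Moreover, $R^*\ge\big(1-(\frac N{N+1})^{N+1}\big)\bar C$. Equality holds when $\alpha_n=\alpha(\frac N{N+1})^{n-1}$ and relay $n$ has an orthogonal link of capacity $\alpha_n-\alpha_{n+1}$, in which case $\bar C=\alpha$.
\end{proposition}
\begin{IEEEproof}
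Take $r_n=\beta_n-\beta_{n-1}$ for $n<q$, and give all remaining time to receiver $q$. This point is feasible by submodularity, and its value is the middle expression in \eqref{lp}. Setting $\tau_n=r_n/\alpha_n$ for any feasible point shows that $R^*$ is at most the max--min expression. Finally, average the terms $j=1,\dots,q$ of the minimum with the weights $\alpha_q/\alpha_j-\alpha_q/\alpha_{j-1}$, where $1/\alpha_0\triangleq0$. These weights are nonnegative and sum to one. Each $\tau_n$ receives a coefficient of at most $\alpha_q$, so the average is at most the middle expression. This proves \eqref{lp}.

At the greedy point, $r_n=\tau_n\alpha_n\ge\tau_n(\bar C-\sum_{i<n}r_i)$ for $n\le q$. Hence
\[
\bar C-R^*\le\bar C\prod_{n\le q}(1-\tau_n)\le\bar C(1-1/q)^q\le\bar C\Big(\frac N{N+1}\Big)^{N+1}.
\]
In the stated example, every cut has value $\alpha$ and every $\tau_n$ is $1/(N+1)$, so equality holds throughout.
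\end{IEEEproof}

\subsection{Capacity Characterization}
The following theorem is our main result.
\begin{theorem}\label{thm:main}
There is a constant $c=c(N,c_0)$ with the following property. If $m$ is an integer with $1\le m\le\alpha$ and $K\ge G^{cm^2}$, then, with probability at least $1-1/K$ over the fading,
\[
R^*-c\le C_K\le R^*+c\,\alpha/m .
\]
In particular, $|C_K-R^*|\le2c$ with this probability once $\log K\ge c\alpha^3$.
\end{theorem}
\begin{IEEEproof}
The lower bound is \eqref{ach}. For the upper bound, see Appendix~\ref{app:main}.
\end{IEEEproof}
Thus a population of size polynomial in the SNR already brings the pre-log factor as close as desired to that of time sharing. The limits of high SNR and of many devices do not commute. In the example of Proposition~\ref{prop:lp}, $C_K/\bar C$ tends to $1$ if the SNR grows first, and to $1-(\frac N{N+1})^{N+1}$ if $K$ grows first.

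\begin{corollary}\label{cor:gap}
Fix $N\ge1$ and a fading law as above with $\E\|\bm\xi_k\|^2<\infty$. With probability tending to one as $K\to\infty$, the supremum of $\bar C-C_K$ over all $\{G_n\}$ and $\{\mb f_n\}$ is $\Theta(\log K)$.
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Proposition~\ref{prop:layer} and Markov's inequality. For the lower bound, take the example of Proposition~\ref{prop:lp}, in which $\bar C-R^*\ge\alpha/4$. Theorem~\ref{thm:main} with $m=\lceil8c\rceil$ and $\alpha=(\log K)/(cm^2)$ gives $\bar C-C_K\ge\alpha/8$ for large $K$.
\end{IEEEproof}

The same rate governs the mean-square error (MSE) of high-resolution aggregation. Let the updates $\mb s_k\sim\mathcal N(\mb 0,\mb I_d)$ be independent. For an integer $\kappa$, let $e_K(\kappa)$ be the infimum, over all $d$ and all codes with $T=\kappa d$, of the MSE per entry in estimating $\frac1K\sum_k\mb s_k$.
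\begin{corollary}\label{cor:mse}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-1/K$,
\[
K^{-2}\,2^{-2\kappa(R^*+O(\alpha/m))}\le e_K(\kappa)\le2^{-2\kappa(R^*-O(1))}.
\]
The lower bound holds for all $\kappa\ge\log K$, and the upper bound for all sufficiently large $\kappa$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:mse}.
\end{IEEEproof}

\subsection{A Dimension Bound for Arbitrary Codes}
A cut-set argument singles out one device and reveals all the other messages. We reveal only their sums over certain blocks, which still allows the AP to decode the remaining message. The other codewords then act as interference. The next lemma shows that any such interference can be replaced by a Gaussian noise, relative to which each block is almost discrete.

\begin{lemma}\label{lem:split}
Let $(\mb v_b,S_b)$, $b=1,\dots,B$, be independent pairs with $B\ge2$, $\mb v_b\in\mathbb R^\nu$, and $\tr\Cov(\mb v_b)\le\nu B$. There are a $\nu\times\nu$ contraction $\bm\Lambda$ and numbers $\gamma_b\ge0$ with $\frac1B\sum_b\gamma_b=O(\nu)$ such that the following hold.
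\begin{enumerate}
\item[(i)] For every $b$ and every square-integrable $\mb u$ independent of the pairs $b'\ne b$,
\[
I\Big(\mb u;\mb u+\sum_{b'\ne b}\mb v_{b'}+\mb z\,\Big|\,(S_{b'})_{b'\ne b}\Big)\le I(\mb u;\bm\Lambda\mb u+\mb z)+\gamma_b .
\]
\item[(ii)] For $1\le s\le\sqrt B$,
\[
\frac1B\sum_b\mmse\big(\bm\Lambda\mb v_b\,\big|\,\sqrt s\,\bm\Lambda\mb v_b+\mb z,\,S_b\big)=O\Big(\frac{\nu\log B}{s^2}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}
The trivial bound in (ii) is $\nu/s$, which is not integrable in $s$. The faster decay means that refining the resolution yields little further information. The dichotomy between continuous and discrete directions is in the spirit of Hochman's inverse theorem for entropy \cite{hochman}. Here, however, all losses must be linear in the dimension, because $T$ is unbounded.

From now on we identify $\mathbb C^T$ with $\mathbb R^t$, where $t\triangleq2T$, and scale all signals by $\sqrt2$. Then $\E\|\mb x_k\|^2\le t$ and the noises are standard. Let $\mb v\in\mathbb R^{(N+1)t}$ stack the $N+1$ noiseless signals in \eqref{hop1}. An \emph{observation} is a vector $\mb D_j\mb v+\mb z$, where $\mb D_j=\diag(\mb D_{j,1},\dots,\mb D_{j,N+1})$ has $t\times t$ contractions as its blocks.

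\begin{theorem}\label{thm:dim}
Under the conditions of Theorem~\ref{thm:main}, the following holds with probability at least $1-1/K$. Take any code with error probability at most $1/2$, and any list of at most $N+1$ observations. Then there exist a device $k$, a function $S$ of the other devices' messages and codewords that determines $\sum_{k'\ne k}w_{k'}$, a subspace $\cV\subseteq\mathbb R^t$, and linear maps $\mb M_{j,n}$ defined on $\cV$, such that
\begin{enumerate}
\item[(a)] $\|\sum_n\mb M_{j,n}\mb u_n\|^2\le\sum_n\|\mb D_{j,n}\mb u_n\|^2$ for all $j$ and all $\mb u_1,\dots,\mb u_{N+1}\in\cV$;
\item[(b)] $I(w_k;\mb D_j\mb v+\mb z\,|\,S)\le\ell\big(\sum_n\sqrt{G_n}\,\mb M_{j,n}\big)+O(t\alpha/m)$ for all $j$;
\item[(c)] the block matrix $\mb M=(\mb M_{j,n})$ satisfies $\sigma_{t+1}(\mb M)\le G^{-2(N+1)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dim}.
\end{IEEEproof}
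Properties (a) and (b) dominate the code by linear receivers. Property (c) is the constraint that the cut-set bound misses. The receivers collect $(N+1)t$ real samples, but the effective rank of all of them together is only $t$. The theorem concerns only the first hop, so it applies to any way of forwarding $\mb y_1,\dots,\mb y_{N+1}$ to the AP.

\section{Analysis of the Single Half-Duplex Relay}
We now take $N=1$ and replace the separate second hop by the in-band protocol of \cite{lin}, with arbitrary codes. In the first phase, which consists of $\tau T$ slots, the relay observes the corresponding entries of $\mb y_1$. In the other slots it sends a signal $\mb x_r$ of expected energy at most $T$, and the AP receives $\mb y_2+\sqrt F\mb x_r$, where $F\ge G_2$. The devices may transmit, and the AP may listen, in both phases. The fraction $\tau$ is part of the code. Let $C_K^{\rm hd}$ be the aggregation capacity, let $\varphi\triangleq\log F$, and define
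\[
R^{\rm hd}\triangleq\frac{\alpha_1\varphi}{\alpha_1+\varphi-\alpha_2}=\alpha_2+\frac{(\alpha_1-\alpha_2)(\varphi-\alpha_2)}{\alpha_1+\varphi-\alpha_2}.
\]
\begin{theorem}\label{thm:hd}
For every $K$, the rate $R^{\rm hd}-O(1)$ is achievable by a scheme in which the AP ignores the first phase. Conversely, suppose that $G_1\le FG_2$ and that $m$ and $K$ are as in Theorem~\ref{thm:main}. Then $C_K^{\rm hd}\le R^{\rm hd}+O(\alpha/m)$ with probability at least $1-1/K$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hd}.
\end{IEEEproof}
The condition $G_1\le FG_2$ holds, in particular, when the relay--AP link is at least as strong as the device--relay links. For comparison, when $\alpha_1,\varphi>\alpha_2$, the cut-set bound is within $O(1)$ of
\begin{equation}\label{hdcut}
\alpha_2+\frac{(\alpha_1-\alpha_2)(\varphi-\alpha_2)}{\alpha_1+\varphi-2\alpha_2},
\end{equation}
and a single device achieves it within a constant \cite{cardone}. A large population therefore retains only the fraction $(\alpha_1+\varphi-2\alpha_2)/(\alpha_1+\varphi-\alpha_2)$ of the gain over direct transmission. This fraction can be arbitrarily small.

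The single-relay analysis in \cite{lin} set the first-phase receive coefficient of the AP to zero for tractability. Theorem~\ref{thm:hd} shows that the corresponding restriction on general codes costs only a constant when the devices are numerous.

\section{Numerical Examples}
For $N=1$, $2$, and $4$ relays, the worst-case ratio $R^*/\bar C$ is $0.750$, $0.704$, and $0.672$, and its limit is $0.632$. Table~\ref{tab} evaluates the formulas of Section IV. The relay-only column is the rate $\alpha_1\varphi/(\alpha_1+\varphi)$ of the architecture that does not use the direct links. These are pre-log factors for large populations. They do not contradict the gains simulated in \cite{lin} for tens of devices at moderate SNR.

\begin{table}[h]
\centering
\caption{Pre-log factors with one half-duplex relay}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
SNR exponents $(\alpha_1,\alpha_2,\varphi)$ & No relay & Relay only & Many devices & Cut-set bound \eqref{hdcut}\\ \hline
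$(2,1,2)$ & $1$ & $1$ & $4/3$ & $3/2$\\ \hline
$(3,1,3)$ & $1$ & $3/2$ & $9/5$ & $2$\\ \hline
$(5,4,5)$ & $4$ & $5/2$ & $25/6$ & $9/2$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
In this paper, we determined the many-device capacity of relay-assisted aggregation to within a constant. Relays remain useful because they offer stronger links. However, letting several receivers exploit the same transmission adds only a bounded number of bits once the population is large.

Several questions remain. First, our threshold on $K$ is very large, and we have not determined the capacity between the regimes of Proposition~\ref{prop:layer} and Theorem~\ref{thm:main}. Second, the in-band converse does not cover $G_1>FG_2$ or several half-duplex relays. Finally, the proof uses static channels and no feedback. Time-varying channels permit computation alignment \cite{nnw} and may behave differently.

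\appendices
\section{Proof of Lemma \ref{lem:split}}\label{app:split}
Write $\bar{\mb v}=\sum_b\mb v_b$, $\mb v_{-b}=\bar{\mb v}-\mb v_b$, and $S=(S_b)_b$, and let $\mb z_{\mb Q}\sim\mathcal N(\mb 0,\mb Q)$. Put $\lambda=1/(2+\log(1+B^2))$. Then $I_0\triangleq I(\bar{\mb v};\bar{\mb v}+\mb z|S)\le\nu/(2\lambda)$. Choose $\mb Q\succeq\mb I$ to maximize
\[
\tfrac\lambda2\log\det\mb Q-h(\bar{\mb v}+\mb z_{\mb Q}|S).
\]
A maximizer exists because the objective is continuous and $h(\bar{\mb v}+\mb z_{\mb Q}|S)\ge h(\mb z)+\frac12\log\det\mb Q$. Set $\bm\Lambda=\mb Q^{-1/2}$. Comparison with $\mb Q=\mb I$ gives $\frac{1-\lambda}2\log\det\mb Q\le I_0$ and
\begin{equation}\label{cost}
h(\bar{\mb v}+\mb z_{\mb Q}|S)-h(\bar{\mb v}+\mb z|S)\le\tfrac\lambda2\log\det\mb Q\le2\lambda I_0\le\nu .
\end{equation}

\emph{Proof of (i).} Let $\gamma_b=h(\mb v_{-b}+\mb z_{\mb Q}|S)-h(\mb v_{-b}+\mb z|S)\ge0$. By \eqref{cost}, $\gamma_b\le\nu+I(\mb v_b;\bar{\mb v}+\mb z|S)$. The $\mb v_b$ are independent given $S$, so these mutual informations sum to at most $I_0$. Hence $\frac1B\sum_b\gamma_b=O(\nu)$. With all entropies conditioned on $(S_{b'})_{b'\ne b}$, the left side of (i) is at most
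\[
h(\mb u+\mb v_{-b}+\mb z_{\mb Q})-h(\mb v_{-b}+\mb z_{\mb Q})+\gamma_b\le I(\mb u;\mb u+\mb z_{\mb Q})+\gamma_b=I(\mb u;\bm\Lambda\mb u+\mb z)+\gamma_b .
\]

\emph{Proof of (ii).} Let $\mb y=\bm\Lambda\bar{\mb v}+\mb z$ and $\bm\psi=\E[\mb z|\mb y,S]$, so that $-\bm\psi$ is the score of $\mb y$ given $S$. Fix a unit vector $\mb u$. By de Bruijn's identity \cite{palomar}, adding independent $\mathcal N(\mb 0,r\mb u\mb u^T)$ noise to $\mb y$ increases $h(\mb y|S)$ at the rate $\frac12\E(\mb u^T\bm\psi)^2$ nats at $r=0$. The perturbation $\mb Q^{1/2}(\mb I+r\mb u\mb u^T)\mb Q^{1/2}$ is feasible for $r\ge0$. The optimality of $\mb Q$ therefore gives
\begin{equation}\label{fisher}
\E(\mb u^T\bm\psi)^2\ge\lambda\quad\text{for every unit vector }\mb u .
\end{equation}

We now use a projection argument and a Hermite expansion, as in Fisher-information proofs of the central limit theorem \cite{barron,abbn}. Write $\mb z=s^{-1/2}\mb z'+(1-1/s)^{1/2}\mb z''$ with independent standard Gaussian vectors $\mb z'$ and $\mb z''$. Using the same $\mb z'$ for every block, define
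\[
\mb r_b=\mb z'-\E[\mb z'\,|\,\bm\Lambda\mb v_b+s^{-1/2}\mb z',S_b],\qquad \bm\Sigma_b=\E[\mb r_b\mb r_b^T]=\E[\mb r_b\mb z'^T].
\]
The $b$-th term in (ii) equals $\tr\bm\Sigma_b/s$. Let $\mu$ be the largest eigenvalue of $\frac1B\sum_b\bm\Sigma_b$, with unit eigenvector $\mb u$. It suffices to prove that $\mu\le4/(\lambda s)$.

The pair $(\mb y,S)$ is a function of $(\bm\Lambda\mb v_b+s^{-1/2}\mb z',S_b)$ and of variables independent of $(\mb v_b,S_b,\mb z')$. Hence $\E[\mb r_b|\mb y,S]=\mb 0$. Decompose orthogonally
\[
\mb u^T\mb r_b=\mb u^T\bm\Sigma_b\mb z'+\phi_b(\mb z')+\chi_b ,
\]
where $\phi_b$ has only Hermite components of degree at least two and $\E[\chi_b|\mb z']=0$. Let $\bar\phi$ and $\bar\chi$ be the averages over $b$. Since $\E[\mb z'|\mb y,S]=s^{-1/2}\bm\psi$, averaging and conditioning give
\begin{equation}\label{null}
\mu s^{-1/2}\,\mb u^T\bm\psi=-\E[\bar\phi(\mb z')|\mb y,S]-\E[\bar\chi|\mb y,S].
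\end{equation}
The $\chi_b$ are independent and centered given $\mb z'$, so $\|\bar\chi\|_{L^2}\le\sqrt{\mu/B}\le\sqrt\mu/s$. Also $\|\bar\phi\|_{L^2}\le\sqrt\mu$. Conditioning on $\mb z$ multiplies the norm of a degree-$i$ Hermite component in $\mb z'$ by $s^{-i/2}$. Further conditioning on the independent pairs $(\mb v_b,S_b)$ changes nothing, and these pairs together with $\mb z$ determine $(\mb y,S)$. Thus the first term on the right of \eqref{null} also has norm at most $\sqrt\mu/s$. By \eqref{fisher}, $\mu\sqrt{\lambda/s}\le2\sqrt\mu/s$, as required.

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}
For $\mb u\in\mathbb R^\nu$, write $\cI(\mb u)=I(\mb u;\mb u+\mb z)=h(\mb u+\mb z)-h(\mb z)$, and define $\cI(\mb u|S)$ likewise. We use four elementary facts. The first two also hold conditionally.
\begin{enumerate}
\item[(F1)] A receiver can multiply its output by a contraction and then add noise to restore unit covariance. Hence contracting the noiseless signal cannot increase mutual information. In particular, $\cI(\mb A\mb u)\le\cI(\mb A'\mb u)$ if $\mb A^T\mb A\preceq\mb A'^T\mb A'$.
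\item[(F2)] We have $\cI(\mb u)\le\frac\nu2\log(1+\tr\Cov(\mb u)/\nu)$. For any joint law, $\cI((\mb u,\mb u'))\le\cI(\mb u)+\cI(\mb u')$ and $\cI(\mb u+\mb u')\le\cI(\mb u)+\cI(\mb u')+\nu/2$. The last bound follows from (F1) and $h(\sqrt2\,\mb u+\mb z)\le h(\mb u+\mb z)+\nu/2$.
\item[(F3)] For independent $\mb u,\mb u'$, we have $\cI(\mb u)\le\cI(\mb u+\mb u')=I(\mb u;\mb u+\mb u'+\mb z)+\cI(\mb u')\le\cI(\mb u)+\cI(\mb u')$.
\item[(F4)] If $\mb x\in\mathbb R^t$ and $\E\|\mb x\|^2\le t$, then $\cI(\mb A\mb x)\le\ell(\mb A)+t/2$. Indeed, apply (F3) with $\mb u'=\mb A\mb z'$ for a standard Gaussian $\mb z'$, and use $I(\mb x;\mb x+\mb z')\le t/2$.
\end{enumerate}

\emph{Step 1: Selecting the devices.} Put $\nu=(N+1)t$ and
\[
\epsilon=G^{-2(N+1)},\quad\Gamma=\frac{2(N+1)\sqrt G}{\epsilon},\quad\delta=\frac{c_0}{4m^2\Gamma},\quad L=\lceil2\Gamma\delta^{-m^2}\rceil,\quad B=L^4 .
\]
As $m\le\alpha$, we have $\log\Gamma=O(\alpha)$, $\log B=O(m^2\alpha)$, and $\log\log B=O(\alpha)$. A \emph{type} is a binary array $\omega\in\Omega=\{0,1\}^{(N+1)\times m^2}$. Its gain vector $\mb a(\omega)$ has the real entries
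\[
a_n(\omega)=\sqrt{G_n}\Big(1+\sum_{i=1}^{m^2}\omega_{n,i}\,\delta^i\Big)\in\big[\sqrt{G_n},2\sqrt{G_n}\big].
\]
A device has type $\omega$ if $|g_{k,n}-a_n(\omega)|\le\eta\triangleq c_0/(2B|\Omega|)$ for all $n$. These regions are disjoint, and each has probability at least $c_0(\pi\eta^2/G)^{N+1}=G^{-O(m^2)}$. If $c$ is large enough, this probability is at least $K^{-1/2}$, while $B\le\sqrt K/2$ and $|\Omega|\le K$. By the Chernoff bound, every type then has at least $B$ devices, except with probability $Ke^{-\sqrt K/8}\le1/K$. We work on this event, which does not depend on the code.

Form $B$ disjoint blocks, each with one device of every type. Let $\mb x_{b,\omega}$ be the codeword of the device of type $\omega$ in block $b$. Let $S_b$ be the sum of the messages in block $b$, and put $\mb v_b=\sum_\omega\mb a(\omega)\otimes\mb x_{b,\omega}$. Fano's inequality for one selected device, given all other messages and codewords, yields $R=O(\alpha)$. Therefore
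\begin{equation}\label{summary}
I\big(S_b;(\mb x_{b,\omega})_\omega\big)\le TR=O(t\alpha).
\end{equation}
Since $\tr\Cov(\mb v_b)\le4G|\Omega|\nu\le\nu B$, Lemma~\ref{lem:split} applies to the pairs $(\mb D_j\mb v_b,S_b)$ for each $j$. It gives $\bm\Lambda_j$ and $\gamma_{j,b}$. Let $\mb U_j=\bm\Lambda_j\mb D_j$, and let $\mb U$ stack these matrices, so that $\|\mb U\|\le\sqrt{N+1}$.

\emph{Step 2: Fine resolution reveals little.} Fix any $m^2$ distinct types, and let $\mb v'_b$ be their part of the sum $\mb v_b$. We claim that
\begin{equation}\label{fine}
\frac1B\sum_b\cI(L\mb U\mb v'_b)=O(t\alpha).
\end{equation}
Let $S'_b$ consist of $S_b$ and the remaining codewords of the block. Those codewords are independent of $\mb v'_b$, so \eqref{summary} gives $I(\mb v'_b;S'_b)=O(t\alpha)$. By (F2),
\[
\cI(L\mb U\mb v'_b)\le O(t\alpha)+\sum_j\cI(L\mb U_j\mb v'_b|S'_b).
\]
The I-MMSE relation \cite{gsv} states that $\frac d{ds}\cI(\sqrt s\,\mb u|S)=\frac{\log e}2\mmse(\mb u|\sqrt s\,\mb u+\mb z,S)$. Given $S'_b$, estimating $\mb U_j\mb v'_b$ is the same as estimating $\mb U_j\mb v_b$, and the error is no larger than with $S_b$ alone. Since $L^2=\sqrt B$, Lemma~\ref{lem:split}(ii) gives
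\[
\frac1B\sum_b\cI(L\mb U_j\mb v'_b|S'_b)\le\frac\nu2\log(1+4m^2G)+O(\nu)\int_1^{L^2}\min\Big\{\frac1s,\frac{\log B}{s^2}\Big\}ds=O(t\alpha).
\]
This proves \eqref{fine}.

\emph{Step 3: Successive decoding over many scales.} Let $\bm\Pi_\omega$ project orthogonally onto the complement of the range of $\mb U(\mb a(\omega)\otimes\mb I_t)$. That range has dimension at most $t$. Put $\mb A_{\omega,n}=\bm\Pi_\omega\mb U(\mb e_n\otimes\mb I_t)$. In Steps 3 and 4 we prove that, for independent uniform $b$ and $\omega$ and for every $n$,
\begin{equation}\label{invisible}
\E\,\cI(\Gamma\mb A_{\omega,n}\mb x_{b,\omega})=O(t\alpha/m).
\end{equation}
In these two steps, information quantities are computed for fixed indices, and $\E$ averages over the indices.

Fix $n$. For $1\le i\le m^2$, obtain $\omega^i$ from $\omega$ by flipping bit $(n,i)$ and redrawing the bits $(n,i')$, $i'>i$, uniformly. Use independent draws for different $i$. The types $\omega,\omega^1,\dots,\omega^{m^2}$ are distinct, and
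\[
\mb a(\omega^i)=\mb a(\omega)+\sqrt{G_n}\,\delta_i\mb e_n,\qquad\tfrac23\delta^i\le|\delta_i|\le\tfrac43\delta^i .
\]
Abbreviate $\mb x=\mb x_{b,\omega}$, $\mb x^i=\mb x_{b,\omega^i}$, and $\mb A=\mb A_{\omega,n}$. For $\mb v'_b=\sum_i\mb a(\omega^i)\otimes\mb x^i$, the projection removes the common gain:
\[
\bm\Pi_\omega\mb U\mb v'_b=\sqrt{G_n}\sum_i\delta_i\mb A\mb x^i .
\]
We have $L\sqrt{G_n}|\delta_i|\ge\Gamma$. The chain rule and (F1) therefore give
\[
\cI(L\mb U\mb v'_b)\ge\sum_iI\Big(\mb x^i;L\sqrt{G_n}\sum_{i'\ge i}\delta_{i'}\mb A\mb x^{i'}+\mb z\Big)\ge\sum_iI(\mb x^i;\Gamma\mb A\mb x^i+\mb u_i+\mb z),
\]
where $\mb u_i=\Gamma\sum_{i'>i}(\delta_{i'}/\delta_i)\mb A\mb x^{i'}$. By (F2), $\cI(\mb u_i)=O(t\Gamma^2\delta^2)=O(t/m^4)$. Hence (F3) and \eqref{fine} yield
\begin{equation}\label{neighbors}
\sum_{i=1}^{m^2}\E\,\cI(\Gamma\mb A\mb x^i)=O(t\alpha).
\end{equation}

\emph{Step 4: Passing from the neighbors to the device itself.} Different devices may use unrelated codes, so \eqref{neighbors} does not yet concern $\mb x$. Fix levels $i_1<\dots<i_m$. Put $\Gamma'=\sqrt{N+1}\,\Gamma$ and $\mb q_l=\mb x^{i_1}+\dots+\mb x^{i_l}$, with $\mb q_0=\mb 0$ and $i_0=0$.

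Condition on $\omega^{i_1},\dots,\omega^{i_{l-1}}$ and on all bits of $\omega$ except the bits $(n,i)$ with $i>i_{l-1}$. Then $\omega$ and $\omega^{i_l}$ have the same law, since they share the fixed bits and their other bits are uniform. Consequently, for each $l\le m$,
\begin{align*}
\E\,I(\mb x;\Gamma'(\mb x+\mb q_m)+\mb z)&\le\E\,I(\mb x;\Gamma'(\mb x+\mb q_{l-1})+\mb z)\\
&=\E\,I(\mb x^{i_l};\Gamma'\mb q_l+\mb z)=\E\big[\cI(\Gamma'\mb q_l)-\cI(\Gamma'\mb q_{l-1})\big].
\end{align*}
Averaging over $l$ bounds the left side by $\frac t{2m}\log(1+m\Gamma'^2)=O(t\alpha/m)$. Since $\|\mb A\|\le\sqrt{N+1}$, (F3) and (F1) give
\[
\cI(\Gamma\mb A\mb x)\le I(\mb x;\Gamma'(\mb x+\mb q_m)+\mb z)+\sum_{l=1}^m\cI(\Gamma\mb A\mb x^{i_l}).
\]
Divide the $m^2$ levels into $m$ sets of size $m$, and average this inequality over the sets. Together with \eqref{neighbors}, this proves \eqref{invisible}.

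\emph{Step 5: The linear model.} By \eqref{invisible} and Lemma~\ref{lem:split}, we can fix $b$ and $\omega$ such that
\begin{equation}\label{choice}
\sum_n\cI(\Gamma\mb A_{\omega,n}\mb x)+\sum_j\gamma_{j,b}=O(t\alpha/m),\qquad\mb x=\mb x_{b,\omega}.
\end{equation}
Let $k$ be this device, and let $\mb a=\mb a(\omega)$. Let $S$ consist of $(S_{b'})_{b'\ne b}$, together with the messages and codewords of all devices other than $k$ that lie outside the blocks $b'\ne b$. Let $\cV$ be spanned by the eigenvectors of $\sum_n\mb A_{\omega,n}^T\mb A_{\omega,n}$ with eigenvalue at most $\epsilon^2/(N+1)$. Define
\[
\mb M_{j,n}=\frac{a_n}{2\sqrt{G_n}}\,\mb U_j(\mb e_n\otimes\mb I_t)\Big|_{\cV}.
\]
Property (a) holds because $\bm\Lambda_j$ is a contraction. Property (c) holds because $\|\bm\Pi_\omega\mb M\|\le\epsilon$ and $(\mb I-\bm\Pi_\omega)\mb M$ has rank at most $t$.

For (b), subtract from $\mb v$ the signals contained in $S$. What remains is $\mb a\otimes\mb x+\mb v_{-b}+\bm\Delta$, where $\mb v_{-b}=\sum_{b'\ne b}\mb v_{b'}$ and $\bm\Delta$ collects the differences between the true gains and the type gains. We have $\E\|\bm\Delta\|^2\le(B|\Omega|\eta)^2\nu\le\nu$. Write $I(\mb x;\mb D_j\mb v+\mb z|S)=\cI(\mb D_j\mb v|S)-\cI(\mb D_j\mb v|S,\mb x)$. By (F2), deleting $\bm\Delta$ changes each term by $O(t)$. Data processing and Lemma~\ref{lem:split}(i) then give
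\[
I(w_k;\mb D_j\mb v+\mb z|S)\le\cI(\mb U_j(\mb a\otimes\mb x))+\gamma_{j,b}+O(t).
\]
Split $\mb x=\mb x_\cV+\mb x_\perp$ into its components in $\cV$ and $\cV^\perp$, and apply (F2). Since $\|\mb a\|\le2\sqrt{(N+1)G}=\Gamma\epsilon/\sqrt{N+1}$, (F1) and (F2) bound $\cI(\mb U_j(\mb a\otimes\mb x_\perp))$ by the first sum in \eqref{choice}. By (F4),
\[
\cI(\mb U_j(\mb a\otimes\mb x_\cV))\le\ell\Big(2\sum_n\sqrt{G_n}\mb M_{j,n}\Big)+\frac t2\le\ell\Big(\sum_n\sqrt{G_n}\mb M_{j,n}\Big)+\frac{3t}2 .
\]
This proves (b).

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use the following fact for maps on a space of dimension $O(t)$:
\begin{equation}\label{pert}
\ell(\mb A+\mb A')\le\ell(\mb A)+O(t)\quad\text{if }\|\mb A'\|=O(1).
\end{equation}
It follows from $(\mb A+\mb A')^T(\mb A+\mb A')\preceq2\mb A^T\mb A+2\mb A'^T\mb A'$.

Apply Theorem~\ref{thm:dim} for $j=1,\dots,N+1$, with $\mb D_{j,n}=\mb I$ if $n\ge j$ and $\mb D_{j,n}=\mb 0$ otherwise. Observation $j$ is equivalent to $(\mb y_j,\dots,\mb y_{N+1})$. By (a), the $j$-th block row $\mb M_j$ is a contraction on $\cV^{N+1}$ that ignores the first $j-1$ components.

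Starting from $\mathcal L_{N+2}=\{\mb 0\}$, we define subspaces $\mathcal L_j\subseteq\cV^{N+1}$ with orthogonal projections $\mb P_j$. Let $\mathcal E_j$ be spanned by the right singular vectors of $\mb M_j(\mb I-\mb P_{j+1})$ with singular value above $G^{-1/2}$, and let $\mathcal L_j=\mathcal L_{j+1}\oplus\mathcal E_j$. Then $\|\mb M_j(\mb I-\mb P_j)\|\le G^{-1/2}$. By induction, the first $j-1$ components of every vector in $\mathcal L_j$ vanish.

Every unit vector $\mb u\in\mathcal L_j$ can be written as $\mb M^T\mb q$ with $\|\mb q\|\le(1+\sqrt G)^{N+2-j}-1$. To see this, write $\mb u=\mb u'+(\mb I-\mb P_{j+1})\mb M_j^T\mb q_0$, where $\mb u'\in\mathcal L_{j+1}$, $\|\mb u'\|\le1$, and $\|\mb q_0\|\le\sqrt G$. Then $\mb u-\mb M_j^T\mb q_0$ lies in $\mathcal L_{j+1}$ and has norm at most $1+\sqrt G$, so the claim follows by induction. As $1=\mb q^T\mb M\mb u$, every unit vector $\mb u\in\mathcal L_1$ satisfies
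\[
\|\mb M\mb u\|>(1+\sqrt G)^{-(N+1)}\ge G^{-2(N+1)}.
\]
By (c), $\dim\mathcal L_1\le t$. Thus the numbers $\tau_n\triangleq(\dim\mathcal E_n)/t$ sum to at most one.

Let $\mb G$ map $\mb u\in\cV$ to $(\sqrt{G_n}\,\mb u)_n$. Its projection onto $\mathcal E_n$ has rank at most $\tau_nt$ and norm at most $\sqrt{(N+1)G_n}$. Also $\|\mb M_j(\mb I-\mb P_j)\mb G\|=O(1)$. By \eqref{pert} and the subadditivity of $\ell$ over block rows,
\[
\ell(\mb M_j\mb G)\le\ell(\mb P_j\mb G)+O(t)\le T\sum_{n\ge j}\tau_n\alpha_n+O(T).
\]

The AP can be simulated from $(\mb y_j,\dots,\mb y_{N+1})$ and the $T$ vectors $\sum_{n<j}\mb f_nx'_n+\mb z'$. The time-averaged correlation matrix of the relay inputs has trace at most $N$, and hence is at most $N\mb I$. These $T$ vectors therefore add at most $T(\beta_{j-1}+N\log N)$ bits of information. The AP's estimate and $S$ recover $w_k$, which is independent of $S$. Along a sequence of codes with vanishing error probability, Fano's inequality and (b) thus give
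\[
R\le\beta_{j-1}+\sum_{n\ge j}\tau_n\alpha_n+O(\alpha/m)+o(1)\quad\text{for all }j .
\]
By \eqref{lp}, $C_K\le R^*+O(\alpha/m)$. The last assertion of the theorem follows with $m=\lfloor\alpha\rfloor$.

\section{Proof of Theorem \ref{thm:hd}}\label{app:hd}
\emph{Achievability.} Take $\tau=(\varphi-\alpha_2)/(\alpha_1+\varphi-\alpha_2)$. Then $\tau\alpha_1=(1-\tau)(\varphi-\alpha_2)$ and $R^{\rm hd}=(1-\tau)\varphi$. For a large constant $c'$, put $\varphi'=\varphi-c'/(1-\tau)$. If $\varphi'\le\alpha_2$, then $R^{\rm hd}\le\alpha_2+c'$, and direct transmission with an empty first phase suffices.

Otherwise, let $A=2^{\varphi'/2}$ and $t'=(1-\tau)t$, let $p$ be a large prime, and represent $\mathbb F_p$ by the integers in $(-p/2,p/2)$. Let $\mathcal J$ be the set of integers of magnitude at most $c_0p\sqrt{G_2}/(2A)$. Device $k$ adds a uniform dither to its codeword $\mb E\mb w_k\in\mathbb F_p^{t'}$ and decomposes the result over $\mathbb F_p$ as
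\[
\mb c_k=\mb E'\mb w'_k+\mb q_k,\qquad\mb w'_k\in\mathbb F_p^{d'},\quad\mb q_k\in\mathcal J^{t'} .
\]
For a uniformly random matrix $\mb E'$, the vectors $\mb c_k-\mb E'\mb w'$ are uniform and pairwise independent. By Chebyshev's inequality, all $K$ decompositions exist with probability tending to one if $d'$ is the least integer with
\[
d'\log p\ge t'\big(\log(p/|\mathcal J|)+1\big).
\]
The right side is at most $T\big((1-\tau)(\varphi'-\alpha_2)+O(1)\big)=T(\tau\alpha_1-c'+O(1))$. For large $c'$, Lemma~\ref{lem:link} therefore lets the relay decode $\sum_k\mb w'_k$ in the first phase.

In the second phase, the relay delivers $\frac{2A}p$ times the representative of $\mb E'\sum_k\mb w'_k$, and device $k$ delivers $\frac{2A}p\mb q_k$ by channel inversion. Both meet their power constraints. Modulo $2A$, the AP observes $\frac{2A}p\sum_k\mb c_k$ in unit noise. As in Lemma~\ref{lem:link}, it decodes $\sum_k\mb w_k$ at the rate $(1-\tau)\varphi'-O(1)=R^{\rm hd}-O(1)$.

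\emph{Converse.} Let $\bm\Phi$ be the coordinate projection onto the first phase. Apply Theorem~\ref{thm:dim} with
\[
\mb D_1=\diag(\bm\Phi,\mb I),\qquad\mb D_2=\diag\big(\mb 0,\ \bm\Phi+F^{-1/2}(\mb I-\bm\Phi)\big).
\]
By (a), $\mb M_{2,1}=\mb 0$. Put $\ell_1=\ell(\sqrt{G_1}\mb M_{1,1}+\sqrt{G_2}\mb M_{1,2})$ and $\ell_2=\ell(\sqrt{G_2}\mb M_{2,2})$.

The AP can be simulated from observation 1. Observation 2 can be realized as the AP's first-phase output, together with a scaled copy of the devices' second-phase signal in fresh noise. Subtracting $\sqrt F$ times this copy from the AP's second-phase output cancels the devices' signal. The difference has $(1-\tau)t$ coordinates and energy $O(Ft)$, and it contains the AP's independent unit noise. It therefore adds at most $(1-\tau)T\varphi+O(T)$ bits. Fano's inequality and (b) give
\begin{equation}\label{twocuts}
TR\le\min\{\ell_1,\ \ell_2+(1-\tau)T\varphi\}+O(T\alpha/m)+o(T).
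\end{equation}

Let $\cV_2=\cV\cap\ker\bm\Phi$, let $\cV_1$ be its orthogonal complement in $\cV$, and let $\mb P_1,\mb P_2$ be the corresponding projections. Then $\dim\cV_1\le\tau t$. By (a), $\mb M_{1,1}\mb P_2=\mb 0$ and $\|\mb M_{2,2}\mb P_2\|\le F^{-1/2}$. Define
\[
\theta=\min\{G_2,G_1/G_2\}^{1/2},\qquad\mb W=\theta(\mb M_{1,1}+\mb M_{1,2}\mb P_2),\qquad\mb R=(\sqrt{G_1}\mb P_1+\sqrt{G_2}\mb P_2)/\theta\succeq\mb I .
\]
We have
\[
\sqrt{G_1}\mb M_{1,1}+\sqrt{G_2}\mb M_{1,2}=\big(\mb W+\theta\sqrt{G_2/G_1}\,\mb M_{1,2}\mb P_1\big)\mb R .
\]
The term added to $\mb W$ is a contraction, and $\ell(\mb A\mb R)\le\ell(\mb A)+\log\det\mb R$ whenever $\mb R\succeq\mb I$. By \eqref{pert},
\begin{equation}\label{l1}
\ell_1\le\ell(\mb W)+T\big(\tau\alpha_1+(1-\tau)\alpha_2\big)-t\log\theta+O(t).
\end{equation}

Using the singular value decomposition of $\mb M_{2,2}$, choose $\mb C$ with $\|\mb C\|\le\sqrt{G_2}$ such that $\mb C\mb M_{2,2}$ has the singular values $\min\{\sqrt{G_2}\,\sigma_i(\mb M_{2,2}),\theta\}$. Put $\mu=(2\log\theta)/\alpha_2=\min\{1,(\alpha_1-\alpha_2)/\alpha_2\}$. For $0\le x\le\alpha_2/2$ we have $\min\{x,\log\theta\}\ge\mu x$. Hence $\ell(\mb C\mb M_{2,2})\ge\mu\ell_2-O(t)$. Now consider
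\[
\begin{pmatrix}\mb W&\theta\mb M_{1,2}\\ \mb C\mb M_{2,2}\mb P_2&\mb C\mb M_{2,2}\end{pmatrix}
=\begin{pmatrix}\theta\mb I&\mb 0\\ \mb 0&\mb C\end{pmatrix}\mb M\begin{pmatrix}\mb I&\mb 0\\ \mb P_2&\mb I\end{pmatrix}.
\]
This matrix has norm $O(\theta)$. By (c), at most $t$ of its singular values exceed one. Its value of $\ell$ is therefore at most $t\log\theta+O(t)$. Its lower left block is a contraction, since $F\ge G_2$, and can be deleted at a cost of $O(t)$. For a block triangular matrix, $\ell$ is at least the sum of its values on the diagonal blocks, by the chain rule with independent Gaussian inputs. It follows that $\ell(\mb W)+\mu\ell_2\le t\log\theta+O(t)$. With \eqref{l1},
\[
\ell_1+\mu\ell_2\le T\big(\tau\alpha_1+(1-\tau)\alpha_2\big)+O(T).
\]
The assumptions $F\ge G_2$ and $G_1\le FG_2$ give $\mu'\triangleq(\alpha_1-\alpha_2)/\varphi\le\mu$. Adding the two bounds in \eqref{twocuts} with the weights $1$ and $\mu'$ eliminates $\tau$:
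\[
(1+\mu')R\le\alpha_1+O(\alpha/m)+o(1).
\]
Since $\alpha_1/(1+\mu')=R^{\rm hd}$, the proof is complete.

\section{Proof of Corollary \ref{cor:mse}}\label{app:mse}
For the lower bound, take a code with MSE $e$. The cut around one selected device gives $\frac d2\log\frac1{K^2e}\le O(T\alpha)$. In Appendix~\ref{app:dim}, replace $w_k$ by $\mb s_k$, and let $S_b$ be the sum of the updates in block $b$ plus independent $\mathcal N(\mb 0,Ke\,\mb I_d)$ noise. Then the left side of \eqref{summary} is at most
\[
\tfrac d2\log(1+1/e)\le d\log K+O(T\alpha)=O(t\alpha),
\]
because $\kappa\ge\log K$. The rest of that appendix uses only this bound and independence, so (a)--(c) remain valid. The AP's estimate and $S$ determine $\mb s_k$ with MSE at most $4K^2e$ per entry. They therefore carry at least $\frac d2\log\frac1{4K^2e}$ bits about $\mb s_k$. Using this in place of Fano's inequality in Appendix~\ref{app:main} proves the lower bound.

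For the upper bound, let $R=R^*-O(1)$ be a rate achieved by time sharing. We may assume that $R>0$. For large $\kappa$, Lemma~\ref{lem:link} permits any prime $p\in[2^{\kappa R-1},2^{\kappa R}]$. Each device clips its entries to $[-\kappa,\kappa]$ and rounds them to multiples of $4K\kappa/p$. The resulting integer sums have magnitude below $p/2$, so they can be recovered modulo $p$. Shared uniform masks, fixed at the end, make the messages uniform. As $d\to\infty$, the contribution of decoding errors vanishes, and the remaining MSE is $O(K^2\kappa^2/p^2+\exp(-\kappa^2/2))$. This proves the upper bound for large $\kappa$.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{nazer07} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
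\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
\bibitem{nazer11} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, 2011.
\bibitem{wang} F. Wang and J. Xu, ``Optimized amplify-and-forward relaying for hierarchical over-the-air computation,'' in \emph{Proc. IEEE GLOBECOM Workshops}, 2020.
\bibitem{lin} Z. Lin, H. Liu, and Y.-J. A. Zhang, ``Relay-assisted cooperative federated learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 21, no. 9, 2022, arXiv:2107.09518.
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.
\bibitem{zhan} J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, ``Linear function computation in networks: Duality and constant gap results,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, no. 4, 2013.
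\bibitem{jeon} S.-W. Jeon, C.-Y. Wang, and M. Gastpar, ``Computation over Gaussian networks with orthogonal components,'' arXiv:1310.7112.
\bibitem{niesen} U. Niesen and P. Whiting, ``The degrees of freedom of compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 8, 2012.
\bibitem{suh} C. Suh, N. Goela, and M. Gastpar, ``Computation in multicast networks: Function alignment and converse theorems,'' arXiv:1209.3358.
\bibitem{dong} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
\bibitem{wu} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' arXiv:1606.01374.
\bibitem{tse} D. Tse and P. Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
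\bibitem{philosof} T. Philosof, R. Zamir, U. Erez, and A. J. Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{hochman} M. Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$,'' arXiv:1503.09043.
\bibitem{cardone} M. Cardone, D. Tuninetti, R. Knopp, and U. Salim, ``On Gaussian half-duplex relay networks,'' arXiv:1301.5522.
\bibitem{nnw} U. Niesen, B. Nazer, and P. Whiting, ``Computation alignment: Capacity approximation without noise accumulation,'' arXiv:1108.6312.
\bibitem{palomar} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{barron} A. R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol. 14, no. 1, 1986.
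\bibitem{abbn} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol. 17, no. 4, 2004.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\end{thebibliography}
\end{document}
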